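# Bias reduction in network experiments: A proof by conditioning on one vertex

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the units of an experiment interact, comparing treated with untreated units gives a biased picture of what treating everyone would do. Eckles, Karrer and Ugander proved that, under independent assignment and monotone responses, a stricter exposure condition never increases this bias. We give a simpler proof. It conditions on a single vertex, chosen by averaging, and an induction then finishes in one line. It needs no coupling, no decomposition by the exact number of treated vertices, and no symmetry of the design. The same argument therefore allows each vertex, or each cluster, its own treatment probability.

## 1. Introduction

A treatment given to one member of a network can change the behavior of that member's neighbors, and through them the behavior of distant members. An experimenter deciding whether to treat the whole network wants to know the average treatment effect (ATE),

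$$
\tau=\frac1N\sum_{i=1}^N\big[y_i(\mathbf 1)-y_i(\mathbf 0)\big], \tag{1}
$$

where $y_i(z)$ is the mean outcome of vertex $i$ under the assignment $z\in\{0,1\}^N$. An experiment that mixes treatment and control observes neither assignment in (1).

Eckles, Karrer and Ugander (2017), henceforth EKU, give two sufficient conditions for reducing the resulting bias. The first concerns *design*: when responses are linear and increasing, it helps to randomize clusters of vertices. This is a direct calculation. The second, their main theorem, concerns *analysis*. Suppose a vertex counts as effectively treated only if it and sufficiently many of its neighbors are treated, and likewise for control. Then, for arbitrary monotone responses, raising the required number cannot increase the absolute bias.

This paper gives a simpler proof of the second result. Section 2 sets out the model and proves both results, numbered as in the arXiv version of EKU. Section 3 compares the arguments, and the Appendix records two points about scope.

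The idea is as follows. Raising the threshold raises the expected number of treated neighbors, so some neighbor becomes at least as likely to be treated. Revealing that neighbor's assignment lowers each threshold by at most one. The two thresholds therefore cannot cross, and induction applies to the remaining neighbors.

### 1.1 Related work

Effective treatments and exposure models are developed by Manski (2013) and Aronow and Samii (2017). Ugander et al. (2013) study threshold exposure conditions and graph cluster randomization.

The inequality behind the theorem, Lemma 2.3 below, is known: it is equivalent to Corollary 2.3 of Broman et al. (2012). The earlier proofs known to us have two stages. They first order the laws of the assignment given *exactly* $k$ treated vertices, and then mix these laws to handle *at least* $k$.

With equal treatment probabilities, the first stage follows from symmetry. EKU add a uniformly chosen vertex to a uniform $k$-set. One can also use a random ordering, or symmetrize the response as in Liggett and Steif (2006, Section 6). With unequal probabilities, the first stage is a discrete form of the theorem of Efron (1965). Broman et al. prove it with an explicit weighted coupling, while Liggett (2000) and Cator and Ferrari (2026) use coupled particle systems. Our proof does not pass through this stage.

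Induction on a well-chosen coordinate is a device of Feder and Mihail (1992); see Pemantle (2000, Section 1.5). Their argument chooses a coordinate correlated with the test function and takes pairwise negative correlation as an input. Here the choice depends only on the design and the two thresholds, and no correlation inequality is needed. Our contribution is this proof, which we have not seen elsewhere.

## 2. Model of a network experiment

We follow EKU in dividing an experiment into initialization, treatment assignment, outcome generation, and analysis.

### 2.1 Initialization

A graph on the vertices $1,\dots,N$ is fixed, together with any vertex characteristics. We assume nothing about its structure.

### 2.2 Design: Treatment assignment

Under *independent assignment* (ind), the treatments $Z_1,\dots,Z_N$ are independent Bernoulli variables. Under *graph cluster randomization* (gcr), a fixed partition places vertex $i$ in cluster $C(i)$. The clusters receive independent Bernoulli treatments $W_c$, and $Z_i=W_{C(i)}$.

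All treatment probabilities lie in $(0,1)$. EKU take them to be equal, which we do not require.

### 2.3 Outcome generation

The outcome of vertex $i$ is an integrable variable $Y_i=f_i(Z,U)$, where the noise $U$ is independent of $Z$. Put $y_i(z)=\mathrm E[f_i(z,U)]$. Given any event determined by $Z$, the variables $Y_i$ and $y_i(Z)$ have the same mean.

Responses are *increasing* if every $y_i$ is nondecreasing in every coordinate, and *decreasing* if every $-y_i$ is. Monotonicity of $f_i(\cdot,u)$ for each $u$ is a special case. Each outcome may depend on all $N$ treatments. Throughout, "increasing" is meant in the weak sense.

### 2.4 Analysis and estimation

A specification $g$ of effective treatments gives each vertex $i$ a set $J_i$ of other vertices and an integer threshold $0\le l_i\le |J_i|$. (A set containing $i$ is handled by deleting $i$ and lowering a positive threshold by one.) For $t\in\{0,1\}$, vertex $i$ is effectively in condition $t$ on the event

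$$
\mathcal E_i^g(t)=\big\{Z_i=t,\ \ \#\{j\in J_i: Z_j=t\}\ge l_i\big\}.
$$

Under a design $d$, the corresponding estimand is

$$
\tau_g^d=\frac1N\sum_{i=1}^N\Big(\mathrm E^d[Y_i\mid \mathcal E_i^g(1)]-\mathrm E^d[Y_i\mid \mathcal E_i^g(0)]\Big), \tag{2}
$$

and its bias is $\tau_g^d-\tau$.

Taking every $l_i=0$ gives the individualistic treatment response (ITR) estimand. Taking $J_i$ to be the neighbors of $i$ and $l_i=\lceil\lambda|J_i|\rceil$ gives the fractional neighborhood treatment response (FNTR) estimand.

#### 2.4.1 Bias reduction through design

For completeness we begin with the design result. The calculation is EKU's.

**Theorem 2.1.** *Suppose $y_i(z)=a_i+\sum_jB_{ij}z_j$ with all $B_{ij}\ge0$. For every partition into clusters,*

$$
|\tau^{\rm gcr}_{\rm ITR}-\tau|\le|\tau^{\rm ind}_{\rm ITR}-\tau|.
$$

*Proof.* Under cluster randomization, $\mathrm E[Z_j\mid Z_i=1]-\mathrm E[Z_j\mid Z_i=0]$ is $1$ if $C(i)=C(j)$ and $0$ otherwise. Hence

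$$
\tau-\tau^{\rm gcr}_{\rm ITR}=\frac1N\sum_{i,j:\,C(i)\ne C(j)}B_{ij}.
$$

This sum is nonnegative. It is largest when all clusters are singletons, which is independent assignment. ∎

#### 2.4.2 Bias reduction through analysis

Let $g^A$ and $g^B$ use the same sets $J_i$. Call $g^A$ *more restrictive* than $g^B$ if each of its exposure events is contained in the corresponding event for $g^B$. Equivalently, $l_i^A\ge l_i^B$ for all $i$.

**Theorem 2.2.** *Let $g^A$ be more restrictive than $g^B$. If responses are increasing, then*

$$
\tau^{\rm ind}_{g^B}\le\tau^{\rm ind}_{g^A}\le\tau .
$$

*If responses are decreasing, both inequalities are reversed. In either case,*

$$
|\tau^{\rm ind}_{g^A}-\tau|\le|\tau^{\rm ind}_{g^B}-\tau|.
$$

We first prove the inequality that governs each term of (2).

**Lemma 2.3.** *Let $X$ be a finite vector of independent Bernoulli variables with parameters in $(0,1)$. Let $S=\sum_{j\in J}X_j$ for some set $J$ of coordinates, and let $F$ be increasing. For all integers $b\le a\le|J|$,*

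$$
\mathrm E[F(X)\mid S\ge b]\le \mathrm E[F(X)\mid S\ge a].
$$

*Proof.* Induct on $|J|$. If $J$ is empty or $a=b$, the two events coincide, so assume otherwise.

Raising the threshold discards only the smallest values of $S$, so $\mathrm E[S\mid S\ge b]\le\mathrm E[S\mid S\ge a]$. By linearity, some $j\in J$ satisfies

$$
\Pr(X_j=1\mid S\ge b)\le\Pr(X_j=1\mid S\ge a). \tag{3}
$$

Write $X=(X_j,X_{-j})$. For $x\in\{0,1\}$ and integers $l<|J|$, put

$$
\varphi(x,l)=\mathrm E[F(x,X_{-j})\mid S-X_j\ge l].
$$

This is increasing in $x$ because $F$ is, and increasing in $l$ by induction. By independence, the mean of $F(X)$ given $X_j$ and the event $S\ge l$ is $\varphi(X_j,l-X_j)$. Since $b-X_j\le b\le a-X_j$,

$$
\mathrm E[F(X)\mid S\ge b]\;\le\;\mathrm E[\varphi(X_j,b)\mid S\ge b]\;\overset{(3)}{\le}\;\mathrm E[\varphi(X_j,b)\mid S\ge a]\;\le\;\mathrm E[F(X)\mid S\ge a]. \qquad ∎
$$

*Proof of Theorem 2.2.* Negating all outcomes exchanges the two cases, so let responses be increasing. Fix $i$, and list its own treatment as the first argument of $y_i$. We apply the lemma twice, with $J=J_i$, $a=l_i^A$ and $b=l_i^B$.

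Taking $X=Z_{-i}$ and $F(x)=y_i(1,x)$ gives

$$
\mathrm E[Y_i\mid\mathcal E_i^{g^B}(1)]\le\mathrm E[Y_i\mid\mathcal E_i^{g^A}(1)]\le y_i(\mathbf 1).
$$

Taking $X=\mathbf 1-Z_{-i}$ and $F(x)=-y_i(0,\mathbf 1-x)$ gives

$$
\mathrm E[Y_i\mid\mathcal E_i^{g^B}(0)]\ge\mathrm E[Y_i\mid\mathcal E_i^{g^A}(0)]\ge y_i(\mathbf 0).
$$

The last inequality in each line holds because $y_i(\mathbf 0)\le y_i\le y_i(\mathbf 1)$. Subtract the second line from the first and average over $i$. ∎

EKU's extension to clusters, their Corollary A.2, follows in the same way.

**Corollary 2.4.** *Under graph cluster randomization, let each $J_i$ be a set of clusters other than $C(i)$, and let the threshold $l_i$ count the clusters of $J_i$ in the given condition. Then Theorem 2.2 holds with* gcr *in place of* ind.

*Proof.* Each $y_i$ is a monotone function of the independent variables $W_c$. Repeat the preceding proof with $W_{C(i)}$ and $W_{-C(i)}$ in place of $Z_i$ and $Z_{-i}$. ∎

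## 3. Discussion

The original proof of Theorem 2.2 compares the two thresholds in five steps:

1. It integrates out the vertices outside $J_i$.
2. It identifies the assignment on $J_i$, given its exact count, as uniform.
3. It couples consecutive counts, which requires the enlarged random set to be uniform again, and chains these comparisons by induction.
4. It expands two conditional means over the possible counts: one for the stricter event, and one for the difference of the two events.
5. It recombines these two means.

The proof above replaces these steps with one choice of vertex and one chain of inequalities. The only fact about conditioning on a threshold that it starts from is that discarding the smallest values of a random variable does not lower its mean.

The original proof also relies on equal treatment probabilities, because step 2 fails without them. In the two-stage approach, removing that assumption calls for Efron's theorem or a considerably more involved coupling. The present proof never refers to the values of the probabilities. It therefore covers, at no extra cost, independent designs whose treatment rates vary with degree, stratum, or cluster size.

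As in EKU, these results concern the bias of the estimands. Stricter exposure conditions retain fewer vertices, so the variance of an estimator may still grow.

## Appendix

Neither remark below is used in the proofs above.

### A.1 The direction of monotonicity

Theorem 2.2 takes the direction of monotonicity to be common to all vertices, as EKU's proof does. This cannot be dropped.

Let $N=2$, with $y_1(z)=z_2$ and $y_2(z)=-z_1$, so that $\tau=0$. Take $J_1=\{2\}$ and $J_2=\{1\}$. The thresholds $(0,0)$ give the estimand $0$, while the more restrictive thresholds $(1,0)$ give $1/2$.

### A.2 Counting vertices under cluster randomization

Corollary 2.4 counts clusters. If the exposure condition counts vertices instead, revealing one cluster can lower a threshold by more than one, so the two thresholds in Lemma 2.3 can cross. EKU give an example in which a stricter condition then increases bias.

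Their comparison of FNTR with ITR under cluster randomization does hold, even when clusters contain different numbers of neighbors. The inequality of Harris (1960) states that, for independent Bernoulli variables, $\mathrm E[F\mid A]\ge\mathrm E[F]$ whenever $F$ is increasing and $A$ is an increasing event of positive probability.

Given $W_{C(i)}=t$, the FNTR exposure event is increasing in the independent indicators $1\{W_c=t\}$, $c\ne C(i)$. Using Harris's inequality in place of Lemma 2.3 in the proof of Corollary 2.4 therefore gives

$$
\tau^{\rm gcr}_{\rm ITR}\le\tau^{\rm gcr}_{\rm FNTR}\le\tau
$$

for increasing responses, and the reverse inequalities for decreasing responses.
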